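# The Last Iterate of Painless SGD: The Exact Exponent of Stochastic Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Armijo line search (SLS) tunes stochastic gradient descent (SGD) without knowing the smoothness constant. On smooth convex losses under interpolation, its averaged iterate converges at rate $1/T$. Constant-step SGD was recently shown to keep this rate, up to logarithms, at its last iterate. We show that SLS does not, and we determine its rate. Let $\kappa$ be the ratio of the largest to the smallest step that the search can return. We prove that the worst-case loss of the last iterate is $T^{-2/(\kappa+1)+o(1)}$ whenever $\kappa$ is at least an explicit constant depending on the Armijo parameter. The lower bound holds for every $\kappa>1$, with i.i.d. sampling, for both backtracking and continuous searches. The upper bound is non-asymptotic and also covers the capped stochastic Polyak step.

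## 1 Introduction

**Learning under interpolation.** We minimize $f(w)=\mathbb E_\xi f(w,\xi)$, where the sample losses are convex, $L$-smooth, and share a minimizer $w^*$. SGD draws i.i.d. samples $\xi_t$ and iterates
$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla f(w_t,\xi_t).\tag{1}$$

**The line search** of Vaswani et al. (2019) applies the test of Armijo (1966) to the current sample. It returns the largest trial step $\eta\le\eta_{\max}$ with
$$f(w_t-\eta g_t,\xi_t)\le f(w_t,\xi_t)-c\eta\|g_t\|^2.\tag{2}$$
The averaged iterate then converges at rate $O(1/T)$, and this guarantee does not deteriorate as the cap $\eta_{\max}$ grows. A user can therefore choose a generous cap and avoid tuning.

**The last iterate** is what implementations return. For a constant step $\eta<2/L$, Schliserman and Koren (2026) proved the rate $O(\log^3T/T)$. For Armijo and Polyak steps, Zhang et al. (2026) proved almost sure convergence of the last iterate, without a rate. Galli et al. (2026) analyze the average under these rules and list last-iterate convergence as a future direction. To our knowledge, no last-iterate rate was known for SLS without strong convexity or a similar growth condition.

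**The drift bound** of Geetika, Tyagi and Chatterjee (2024) uses the Armijo test much as our upper bound does. Studying federated learning, they use (2) to charge each squared step to a decrease of the loss, and they use interpolation to cap that decrease. The distance travelled in a window of steps is then controlled by the loss at the start of the window. A last-iterate analysis needs a related estimate at every time scale, and the constant in the estimate becomes an exponent of $T$.

We ask what the sharp constant is, and whether the line search can really be as slow as that constant allows. Our contributions are the following.

1. **A sharp drift inequality.** We bound the progress of an Armijo step towards an arbitrary point, allowing any dependence between the step and the sample (Lemma 1).
2. **A last-iterate rate.** Let $\kappa=\eta_{\max}/\eta_{\min}$, where $\eta_{\min}$ is the smallest step that can be returned. If $\kappa\ge 2c/(2c-1)$, the last iterate converges at rate $O(T^{-2/(\kappa+1)})$. For all $c\ge1/2$ and all $\kappa$, the exponent is at least $2/(4\kappa+1)$ (Theorem 1).
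3. **A matching lower bound.** For every $\kappa>1$, no exponent larger than $2/(\kappa+1)$ is possible for SLS (Theorem 2). Thus, as soon as the search can reject its first trial, its last iterate is polynomially slower in the worst case than that of constant-step SGD.

For example, take $c=2/3$ and $\eta_{\max}=10/L$ with a continuous search. The average converges at rate $1/T$, while the worst-case rate of the last iterate is $T^{-1/8+o(1)}$.

## 2 Related Work

**Adaptive steps under interpolation.** Vaswani et al. (2019) analyzed SLS, and Loizou et al. (2021) analyzed the stochastic Polyak step. Their convex rates concern averages, as do the high-probability convex rates of Galli et al. (2026). Gower et al. (2025) obtain last-iterate rates for a different Polyak method, whose momentum averages the iterates internally. Without interpolation, the dependence between step and sample is known to cause a bias (Orvieto et al., 2022). Our lower bound shows that this dependence has a cost under interpolation too.

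**Last-iterate analysis.** Comparing SGD with its own past iterates goes back to Shamir and Zhang (2013). We use the weighted comparator of Zamani and Glineur (2023), which Liu and Zhou (2024) extended to stochastic methods. Attia et al. (2025) and Garrigos et al. (2025) gave polynomial rates for constant steps under interpolation. The near-optimal rate of Schliserman and Koren (2026) uses the nonexpansiveness of a fixed gradient step, which a line search does not preserve.

**Lower bounds.** The non-smooth examples of Harvey et al. (2019) and Zamani and Glineur (2023) move in fresh directions while partly undoing earlier moves. They force a logarithmic loss for prescribed steps. Our reference path borrows this geometry. In our setting the losses must also be smooth and interpolating, and the line search itself must produce the harmful steps at the right times.

Lemma 1 implies a drift bound like that of Geetika et al. (2024), but we use none of their theorems, and our assumptions are sample-wise.

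## 3 Algorithm and Assumptions

The set of trial steps is $\mathcal H=\{\beta^k\eta_{\max}:k\ge0\}$ with $\beta\in(0,1)$ for a **backtracking search**, and $\mathcal H=(0,\eta_{\max}]$ for a **continuous search**. We take $c\in[1/2,1)$.

> **Algorithm 1 (SLS).** For $t=0,\dots,T-1$:
> 1. Draw $\xi_t$ independently and compute $g_t=\nabla f(w_t,\xi_t)$.
> 2. Let $\eta_t$ be the largest $\eta\in\mathcal H$ that satisfies (2).
> 3. Set $w_{t+1}=w_t-\eta_tg_t$.
>
> Return $w_T$.

**Assumption 1 (Smoothness).** Every $f(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Convexity).** Every $f(\cdot,\xi)$ is convex.

**Assumption 3 (Interpolation).** Some $w^*$ minimizes every $f(\cdot,\xi)$. We subtract constants so that $f(w^*,\xi)=0$, which does not affect Algorithm 1.

We use the standard inequality for a convex $L$-smooth function $h$ (Nesterov, 2004, Theorem 2.1.5):
$$h(w')\ge h(w)+\langle\nabla h(w),w'-w\rangle+\tfrac1{2L}\|\nabla h(w')-\nabla h(w)\|^2.\tag{3}$$
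At $w=w^*$ it gives $\|\nabla f(w',\xi)\|^2\le2Lf(w',\xi)$.

By smoothness, every $\eta\le2(1-c)/L$ passes (2). Hence SLS returns steps no smaller than
$$\eta_{\min}:=\max\{\eta\in\mathcal H:\ \eta\le2(1-c)/L\}.$$

## 4 Convergence Results

**Definition 1 (Armijo-type rule).** Let $c\ge1/2$ and $0<\eta_{\min}\le1/(2cL)$. A non-anticipating step rule for (1) is of *Armijo type* if it always satisfies
$$\eta_{\min}\le\eta_t\le\eta_{\max}\qquad\text{and}\qquad c\,\eta_t\|g_t\|^2\le f(w_t,\xi_t).$$

SLS is of Armijo type, because the losses are nonnegative and $4c(1-c)\le1$. So is the capped Polyak step $\min\{\eta_{\max},f(w_t,\xi_t)/(c\|g_t\|^2)\}$, with $\eta_{\min}=\min\{\eta_{\max},1/(2cL)\}$. We write
$$\kappa=\frac{\eta_{\max}}{\eta_{\min}},\qquad \kappa_c=\frac{2c}{2c-1}\in(1,\infty],\qquad \bar\kappa=\min\{4\kappa,\ \max\{\kappa,\kappa_c\}\}.$$
In particular, $\bar\kappa=\kappa$ whenever $\kappa\ge\kappa_c$.

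### 4.1 A sharp drift inequality

**Lemma 1.** Under Assumptions 1–3, there is a constant $A\ge\eta_{\min}/2$ such that every step of an Armijo-type rule satisfies, for every point $\hat w$,
$$\|w_{t+1}-\hat w\|^2\le\|w_t-\hat w\|^2-2A\big(f(w_t,\xi_t)-\bar\kappa f(\hat w,\xi_t)\big).$$

The proof is in Appendix A.1.

**Remark 1.** For $\hat w=w^*$ the term with $\bar\kappa$ vanishes, which explains why the averaged iterate is insensitive to a large cap. Taking $\hat w=w_s$ and summing over $K$ steps gives $\mathbb E\|w_{s+K}-w_s\|^2\le2A\bar\kappa K\,\mathbb Ef(w_s)$. This is a drift bound of the form used by Geetika et al. (2024).

### 4.2 Convergence of the last iterate

**Theorem 1 (Upper bound).** Under Assumptions 1–3, every Armijo-type rule satisfies, for all $T\ge1$,
$$\mathbb Ef(w_T)\le\frac{\|w_0-w^*\|^2}{\eta_{\min}}\left(\frac2{T+2}\right)^{2/(\bar\kappa+1)}.$$

The proof is in Appendix A.2.

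### 4.3 Optimality of the exponent

**Theorem 2 (Lower bound).** Fix $L>0$, $c\in[1/2,1)$, and a backtracking or continuous search with $\kappa>1$. Let $a_0>2/(\kappa+1)$. For every sufficiently large $T$, there is a finitely supported, finite-dimensional problem satisfying Assumptions 1–3, with $\|w_0-w^*\|=1$, on which Algorithm 1 has
$$f(w_T)\ge T^{-a_0}/\eta_{\min}$$
with probability $1-o(1)$ as $T\to\infty$.

The proof is in Appendix B. It splits the run into stages of geometrically decreasing length and makes the loss grow from stage to stage. It has three parts.

- **A reference path.** We construct a path along which the drift inequality is nearly tight.
- **Gates.** In stage $j$, one loss receives a step close to $\eta_{\min}$ while its competitors receive $\eta_{\max}$. This selects the force that drives the iterate along piece $j$ of the path.
- **A clock.** The loss must peak at time $T$, although sampling is random and the losses do not depend on time. One coordinate counts the iterations, and a chain of amplifiers turns its reading into curvature that the line search detects.

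**Corollary 1 (Exact exponent).** Let $\mathcal R_T$ be the supremum of $\mathbb Ef(w_T)$ for Algorithm 1 over all problems that satisfy Assumptions 1–3 and $\|w_0-w^*\|\le1$. If $\kappa\ge\kappa_c$, then
$$\lim_{T\to\infty}\frac{\log(1/\mathcal R_T)}{\log T}=\frac2{\kappa+1}=\frac{2\eta_{\min}}{\eta_{\min}+\eta_{\max}}.$$
For every $\kappa>1$, the lower and upper limits of this ratio lie in $[2/(\bar\kappa+1),\,2/(\kappa+1)]$.

This follows directly from Theorems 1 and 2.

## 5 Numerical Values of the Exponent

The table evaluates our formulas for $c=2/3$ and a continuous search. The averaged iterate has rate $O(1/T)$ in every row.

| $L\eta_{\max}$ | $\kappa$ | Last-iterate exponent |
|---|---|---|
| $2/3$ | $1$ | $1$ (constant step; Schliserman and Koren, 2026) |
| $4/3$ | $2$ | between $2/5$ and $2/3$ |
| $8/3$ | $4$ | $2/5$ |
| $10$ | $15$ | $1/8$ |
| $100$ | $150$ | $2/151$ |

## 6 Conclusion and Discussion

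A generous cap costs nothing for the averaged iterate of SLS, but it sets the worst-case exponent of the last iterate. That exponent tends to zero as the cap grows, so a user who does not tune the cap should average.

Our results have four limits.

- For $1<\kappa<\kappa_c$, which includes every $\kappa>1$ when $c=1/2$, we determine the exponent only within a factor of four.
- We do not treat $c<1/2$.
- The lower bound is proved for SLS and not for the Polyak step.
- The hard instance depends on $T$ and has dimension of order $T$.

# Appendix

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Write $h=f(\cdot,\xi_t)$, $\eta=\eta_t$, $g=g_t$ and $\hat g=\nabla h(\hat w)$. Let $0<A\le\eta_{\min}$ and $B\ge\eta_{\max}$, and set
$$Z=\tfrac12\|w_t-\hat w\|^2-\tfrac12\|w_{t+1}-\hat w\|^2-Ah(w_t)+Bh(\hat w).$$
Expanding the square and applying (3) gives
$$Z\ge(\eta-A)h(w_t)+(B-\eta)h(\hat w)+\frac\eta{2L}\|g-\hat g\|^2-\frac{\eta^2}2\|g\|^2.$$
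We have $h(w_t)\ge c\eta\|g\|^2$ and $h(\hat w)\ge\|\hat g\|^2/(2L)$. Minimizing over $\hat g$ shows that
$$(B-\eta)\|\hat g\|^2+\eta\|g-\hat g\|^2\ge\eta(1-\eta/B)\|g\|^2.$$
Hence $Z\ge\frac12\eta\|g\|^2\Psi(\eta)$, where
$$\Psi(\eta)=2c(\eta-A)+\frac1L\Big(1-\frac\eta B\Big)-\eta.$$
It remains to choose $A$ and $B=\bar\kappa A$ so that $\Psi(\eta)\ge0$.

*Case $\bar\kappa=4\kappa$.* Take $A=\eta_{\min}/2$ and $B=2\eta_{\max}$. Then
$$\Psi(\eta)\ge(2c-1)\eta-c\eta_{\min}+\frac1{2L}\ge0.$$

*Case $\bar\kappa=\max\{\kappa,\kappa_c\}$.* Take $A=\eta_{\min}$. Since $1-1/\bar\kappa\ge1/(2c)$,
$$\Psi(A)\ge\frac1{2cL}-\eta_{\min}\ge0,\qquad\Psi(B)=B\big(2c(1-1/\bar\kappa)-1\big)\ge0.$$
The function $\Psi$ is affine, so it is nonnegative on $[A,B]$. ∎

### A.2 Proof of Theorem 1

Let $q=1/(\bar\kappa+1)$. Define $b_0=b_1=1$ and $b_{r+1}=b_r\big(1-\frac q{r+1}\big)$ for $r\ge1$. We claim that
$$\sum_{i=0}^rb_i\le b_r\frac{r+1-q}{1-q}\qquad(r\ge1).\tag{4}$$
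This is clear for $r=1$. The induction step follows from $b_r(r+1-q)=b_{r+1}(r+1)$.

Put $\gamma_t=b_{T-t}$ for $-1\le t\le T$, which is a nondecreasing sequence. Following Zamani and Glineur (2023), define the convex combinations
$$\hat w_t=\frac1{\gamma_t}\Big(\gamma_{-1}w^*+\sum_{s=0}^t(\gamma_s-\gamma_{s-1})w_s\Big).$$
They satisfy $\hat w_{-1}=w^*$ and $\gamma_t(w_t-\hat w_t)=\gamma_{t-1}(w_t-\hat w_{t-1})$.

Run the method for one extra step. Lemma 1 with $\hat w=w^*$ shows that the iterates are bounded, so all expectations are finite. Both $w_t$ and $\hat w_t$ are independent of $\xi_t$. Thus Lemma 1 gives, for $0\le t\le T$,
$$\gamma_t^2\,\mathbb E\|w_{t+1}-\hat w_t\|^2\le\gamma_{t-1}^2\,\mathbb E\|w_t-\hat w_{t-1}\|^2-2A\gamma_t^2\,\mathbb E\big[f(w_t)-\bar\kappa f(\hat w_t)\big].$$
Sum over $t$, apply Jensen's inequality to $f(\hat w_t)$, and exchange the order of summation:
$$\sum_{s=0}^T\Big(\gamma_s^2-\bar\kappa(\gamma_s-\gamma_{s-1})\sum_{t=s}^T\gamma_t\Big)\mathbb Ef(w_s)\le\frac{\gamma_{-1}^2\|w_0-w^*\|^2}{2A}.$$
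The coefficient for $s=T$ equals $1$. For $s=T-r$ with $r\ge1$, inequality (4) shows that the coefficient is at least $b_r^2\big(1-\bar\kappa q/(1-q)\big)=0$. Finally, $2A\ge\eta_{\min}$ and
$$\gamma_{-1}=\prod_{i=2}^{T+1}\Big(1-\frac qi\Big)\le\Big(\frac2{T+2}\Big)^q.\qquad∎$$

## B Proof of the Lower Bound

Multiplying the losses by $\eta_{\min}$ and dividing the trial steps by $\eta_{\min}$ leaves the iterates unchanged. We therefore assume
$$\eta_{\min}=1,\qquad\eta_{\max}=\kappa.$$
Every $\eta\in\mathcal H$ with $\eta>1$ then satisfies $L\eta>2(1-c)$. In particular, $\mu:=2(1-c)/\kappa$ satisfies $\mu<L$ and $\kappa\mu\le1$.

Replacing $f(w,\xi)$ by $f(Dw,\xi)/D^2$, and $w_0$ by $w_0/D$, preserves smoothness and the returned steps. It therefore suffices to bound $f(w_T)/\|w_0-w^*\|^2$ from below. We may assume $a_0<1$, and we fix $a$ with $2/(\kappa+1)<a<a_0$.

### B.1 The reference path

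**Lemma 2.** There are $\rho,\varepsilon\in(0,1)$, an integer $R\ge1$, and vectors $(d_j)_{j\in\mathbb Z}$ in a Hilbert space with the following properties. Put $\sigma_j=\rho^{aj/2}$ and, for $\phi\in[0,1]$,
$$H_r(j,\phi)=-\sigma_r^{-2}\Big(\sum_{i<j}\langle d_r,d_i\rangle+\phi\langle d_r,d_j\rangle\Big).$$

1. The ratio $\|d_j\|/\sigma_j$ is constant, and $\langle d_r,d_j\rangle=0$ if $|r-j|>R$. In particular, $H$ is bounded and $H_r(j,\phi)=0$ for $r>j+R$.
2. $H_r(j,\phi)\ge6\varepsilon$ if $r=j$ or $r<j-R$.
3. $\rho^{(1-a)(j-r)}\big(H_r(j,\phi)-\varepsilon\big)\le\kappa\big(H_j(j,\phi)-4\varepsilon\big)$ for all $r,j$.

*Proof.* Set $b=1-a/2$ and
$$K=\frac{2-a}{4(1-a)},\qquad K_0=K-\frac12=\frac a{4(1-a)},\qquad K_\infty=K+\frac b2-1=\frac{a^2}{4(1-a)}.$$
The condition $a>2/(\kappa+1)$ says exactly that $K<\kappa K_0$. Choose $\varepsilon\in(0,1)$ with $7\varepsilon\le K_\infty$ and $K\le\kappa(K_0-5\varepsilon)$.

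Let $q(v)=\frac b2e^{-b|v|}$. The integral $\int_{-\infty}^ue^{-av/2}q(v)\,dv$ is at most $Ke^{(1-a)u}$ for all $u$. It equals $K$ at $u=0$ and $K+b/2$ at $u=\infty$.

Define the compactly supported functions
$$\pi(v)=be^{-bv}\mathbf 1_{[0,M]}(v),\qquad\chi=\nu^{-1}\mathbf 1_{[0,\nu]},\qquad\psi=\chi-\chi*\pi.$$
Write $\check\psi(v)=\psi(-v)$. The autocorrelation of $\psi$ is the continuous function
$$Q=\psi*\check\psi=\Lambda-\Lambda*q_M,\qquad\text{where }\ \Lambda=\chi*\check\chi,\quad q_M=\pi+\check\pi-\pi*\check\pi.$$
Here $\Lambda$ is an even probability density supported on $[-\nu,\nu]$.

The norm of $L^1(e^{a|v|/2}dv)$ is submultiplicative under convolution, and $b>a/2$. Hence $q_M\to q$ in this norm as $M\to\infty$. For fixed $M$, also $\Lambda*q_M\to q_M$ as $\nu\to0$. Moreover, $\int_{-\infty}^ue^{-av/2}\Lambda(v)\,dv$ is nonnegative, and as $\nu\to0$ it tends to $1/2$ at $u=0$ and to $1$ at $u=\infty$.

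Take $M$ large and then $\nu$ small. The function $J(u)=-\int_{-\infty}^ue^{-av/2}Q(v)\,dv$ then satisfies
$$J(u)\le Ke^{(1-a)u}+\tfrac\varepsilon2\ \text{ for all }u,\qquad J(0)\ge K_0-\tfrac\varepsilon2,\qquad J(\infty)\ge K_\infty-\tfrac\varepsilon2.$$

Now let $\rho=e^{-h}$ and $d_j=\sigma_j\sqrt h\,\psi(\cdot-jh)\in L^2(\mathbb R)$. Then
$$\sigma_r^{-2}\langle d_r,d_i\rangle=h\,e^{-a(i-r)h/2}\,Q((i-r)h).$$
So $H_r(j,\phi)$ is, up to $O(h)$, a Riemann sum for $J((j-r)h)$. The integrand is continuous with compact support, so for small $h$ the error is at most $\varepsilon/2$, uniformly in $r,j,\phi$.

Choose $R$ with $\operatorname{supp}Q\subset[-Rh,Rh]$. Properties 1 and 2 follow, using $K_0\ge K_\infty$. In property 3, the left side is at most $K$ and the right side is at least $\kappa(K_0-5\varepsilon)$. ∎

### B.2 The instance

**Constants.** Fix an integer $n\ge2$ with $16/(n-1)\le(a_0-a)/2$, and put
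$$\Gamma=T^{1/(n-1)},\qquad m=\Gamma^8,\qquad\text{so that }\ m^2\le T^{(a_0-a)/2}\le T^{1/2}.$$
Three more constants will be fixed below, in this order and independently of $T$: a small $\delta\in(0,1)$, a large integer $W$, and a small positive $\alpha<\min\{1/\kappa,1/(n+1)\}$. Put $\omega=\alpha^2(\kappa-1)/2$, so that $\omega<\alpha/2$.

The letter $C$ denotes constants that do **not** depend on $\delta,W,\alpha,T$. The symbols $O,\Omega,\Theta,o$ refer to $T\to\infty$. They may depend on $\delta,W,\alpha$, and they are uniform in all indices and times.

**Stages.** Let $N=O(\log T)$ be the largest integer with $\rho^NT\ge m^2$. For $0\le j<N$, choose integers $\tau_j$ that sum to $T$, each within $1$ of $(1-\rho)\rho^jT/(1-\rho^N)$. Stage $j$ consists of the steps $t_j\le t<t_{j+1}$, where $t_j=\sum_{0\le i<j}\tau_i$. In particular, $t_j=0$ for $j\le0$. Define
$$p_j=m/\tau_j,\qquad F_j=\sigma_j^2/\tau_j.$$
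We have $\tau_j=\Omega(m^2)$, $\tau_{N-1}=\Theta(m^2)$ and $\sum_jp_j=O(1/m)$. The levels $F_j$ increase geometrically:
$$F_r/F_j=(1+o(1))\,\rho^{(1-a)(j-r)}.\tag{5}$$

**Variables.** A point $w$ consists of

- a position $x\in\operatorname{span}\{d_j:-2R-1\le j<N\}$;
- gates $y_j$, for $0\le j<N$;
- amplifiers $u_{j,i}$, for $0\le j<N$ and $1\le i\le n$;
- a clock $v$;
- auxiliary coordinates $z_1,\dots,z_T$.

Let $U_{j,1},\dots,U_{j,n}$ be the geometric progression from $U_{j,1}=m/T$ to $U_{j,n}=\sigma_j$. Since $m/T\le\sigma_j\le1$, its ratio lies in $[1,\Gamma]$. All gradients refer to the Euclidean norm
$$\|w\|^2=\|x\|^2+\sum_j(\alpha\sigma_jy_j)^2+\sum_{j,i}(U_{j,i}u_{j,i})^2+(v/T)^2+\sum_kz_k^2.$$
For example, a step $\eta$ on a loss $h$ changes $u_{j,i}$ by $-\eta U_{j,i}^{-2}\,\partial h/\partial u_{j,i}$.

We use the abbreviations $u_{j,0}=(v/\kappa-t_j)/\tau_j$ and $u_{N,n}=0$, together with
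$$\ell_r(x)=-\frac{\langle d_r,x\rangle}{\sigma_r^2}-2\varepsilon\quad(-R-1\le r<N),\qquad Y_j=F_jy_j+\kappa\!\!\sum_{\substack{j-R\le q\le j+W\\ q\ne j,\ 0\le q<N}}\!\!F_qy_q.$$

**Building blocks.** For a non-constant affine function $\ell$, define the smoothed hinge
$$\operatorname{Hub}(\ell)=\max_{0\le\theta\le1}\Big\{\theta\ell-\frac{\theta^2\|\nabla\ell\|^2}{2\mu}\Big\}.$$
It is convex and $\mu$-smooth. Its gradient is $\theta\nabla\ell$, where $\theta=\min\{1,\mu\ell_+/\|\nabla\ell\|^2\}$ is called its *activity*. It satisfies
$$\max\Big\{0,\ \ell-\frac{\|\nabla\ell\|^2}{2\mu}\Big\}\le\operatorname{Hub}(\ell)\le\ell_+.\tag{6}$$
With $\lambda=L-1/\Gamma$, define the *brake* with scale $U$ and affine *signal* $s$ by
$$\operatorname{Br}_k(U,s)=\frac\lambda2\Big(z_k+\frac{\Gamma U}m\,s\Big)_+^2.$$

**Losses.** A sample consists of a type and an independent uniform index $k\in\{1,\dots,T\}$. For each $0\le j<N$, the following $2n+2$ types have *rank* $j$, and each has probability $p_j$:
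$$\begin{aligned}
\mathrm{Push}_j:&\quad\operatorname{Hub}\Big(\tfrac{\sigma_j^2}m\big(\ell_j(x)-Y_j/F_j\big)\Big),\\
\mathrm{Cost}_j:&\quad\operatorname{Hub}\Big(\tfrac{\sigma_j^2}m\,y_j\Big)+\operatorname{Br}_k\Big(\sigma_j,\ u_{j,n}-\tfrac2\omega u_{j+1,n}-\tfrac\omega2\Big),\\
\mathrm{Up}_{j,i}:&\quad\operatorname{Hub}\Big(\tfrac{\alpha U_{j,i}^2}m\big(\ell_{j-R-1}(x)-u_{j,i}\big)\Big),\\
\mathrm{Down}_{j,i}:&\quad\operatorname{Hub}\Big(\tfrac{\alpha U_{j,i}^2}m\big(\ell_{j-R-1}(x)+u_{j,i}\big)\Big)+\operatorname{Br}_k\Big(U_{j,i},\ u_{j,i-1}-\tfrac\omega2\Big).
\end{aligned}$$
The remaining probability goes to an idle type with loss $0$. To every loss, including the idle one, we add the clock term
$$\operatorname{Hub}\big(T^{-2}(\kappa T+1/\mu-v)\big).$$
The initial point has $x_0=\sum_{j=-2R-1}^{-1}d_j$ and all other variables equal to zero.

The hinges of $\mathrm{Push}_j$ and $\mathrm{Cost}_j$ have gradients of norm $O(\sigma_j/m)$. Those of $\mathrm{Up}_{j,i}$ and $\mathrm{Down}_{j,i}$ have gradients of norm $O(U_{j,i}/m)$. The clock gradient has norm at most $1/T\le U_{j,i}/m$.

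**The assumptions hold.** All terms are convex and nonnegative. In each loss, the hinge and the clock term depend on disjoint sets of variables, and neither involves $z_k$. The argument of a brake has gradient $e_k+O(\Gamma^2/m)$, where $e_k$ is the unit vector of $z_k$. Each loss therefore has smoothness at most $\max\{\mu,\lambda\}+O(\Gamma^{-6})\le L$ for large $T$.

Let $w^*$ have $x=0$, $y=0$, all amplifiers zero, $v=\kappa T+1/\mu$, and all $z_k=-\Gamma^2/T$. Every hinge vanishes at $w^*$. Every signal is negative there, except possibly those of the types $\mathrm{Down}_{j,1}$. Their brakes have argument $-\Gamma^2/T+O(\Gamma/T)<0$. So every loss vanishes at $w^*$. Also $\|w_0-w^*\|=O(1)$.

### B.3 The steps returned by the search

Call a type *alert* at a point if it has a brake whose signal exceeds $-\omega/4$ there.

**Lemma 3.** Suppose a sample with index $k$ is drawn.

1. If its type is not alert and $z_k\le0$, then the search returns $\kappa$, and the brake, if there is one, has zero gradient.
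2. If its signal is at least $\omega/4$ and $z_k=0$, then the search returns $1+o(1)$.

*Proof.* In case 1, the brake has zero gradient. Among the variables in its argument, only $v$ can move, and by at most $\kappa$. This changes the signal by at most $1/\tau_j<\omega/4$. So the brake vanishes on the whole trial segment, and the loss agrees there with a $\mu$-smooth function. Since $\kappa\mu=2(1-c)$, the step $\kappa$ passes (2).

In case 2, let $\zeta=\Gamma Us/m$ be the argument of the brake. The other terms have gradients of norm $O(U/m)=o(\zeta)$. So the sample gradient is $g=L\zeta e_k+o(\zeta)$.

Condition (2) says that the Bregman divergence of the loss, from the current point to the trial point, is at most $(1-c)\eta\|g\|^2$. By convexity of the other terms, this divergence is at least that of the brake. Uniformly for $\eta\in[1,\kappa]$, the divergence of the brake equals
$$\frac{L\zeta^2}2\Big((1-L\eta)_+^2-1+2L\eta+o(1)\Big)=\eta\|g\|^2\big(\Phi(L\eta)+o(1)\big),$$
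where $\Phi(r)=r/2$ for $r\le1$ and $\Phi(r)=1-1/(2r)$ for $r\ge1$.

The function $\Phi$ is continuous and strictly increasing, and $\Phi(2(1-c))=1-c$ because $c\ge1/2$. Hence the returned step, which is at least $1$, satisfies $L\eta\le2(1-c)+o(1)$. For a continuous search $L=2(1-c)$, so $\eta=1+o(1)$. For backtracking, $\eta=1$ once $T$ is large. ∎

### B.4 The trajectory

We first study the **ideal process**, in which every $z_k$ is reset to $0$ after each step. It depends only on the i.i.d. sequence of types. Section B.5 removes this modification.

For a stage $j$ and $t_j\le t\le t_{j+1}$, define a comparison point $\bar P_t=(\bar x_t,\bar y_t)$ by
$$\bar x_t=x_{t_j}+\frac{t-t_j}{\tau_j}d_j,\qquad(\bar y_t)_q=\begin{cases}\ell_j(\bar x_t)&q=j,\\ \text{the value of }y_q\text{ at time }t_j&q<j-W,\\0&\text{otherwise.}\end{cases}$$
We suppress its dependence on $j$. Let $P_t$ be the $(x,y)$ part of $w_t$. Let $S$ be the first time $t\le T$ at which one of the following conditions fails, with $S=\infty$ if there is no such time.

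- **(G1)** $\|P_t-\bar P_t\|\le\delta\sigma_j$, where $t_j<t\le t_{j+1}$.
- **(G2)** For all $r$ and $1\le i\le n$, we have $|u_{r,i}|\le\varepsilon$. If $t\le t_r$, we also have $|u_{r,i}|\le\omega^2/32$.

We will show that $S=\infty$ with probability $1-o(1)$.

**Lemma 4 (Position and gates).** For sufficiently small $\delta$, the following holds whenever $t<S$ and $t_j\le t\le t_{j+1}$. All gates satisfy $0\le y_q\le C$. Both $x=x_t$ and $x=\bar x_t$ satisfy $|\ell_r(x)|\le C$ for all $r$, and

- (a) $\ell_r(x)\le-\varepsilon$ for $r>j+R$;
- (b) $\ell_r(x)\ge3\varepsilon$ for $r=j$ and for $r<j-R$;
- (c) $F_r\ell_r(x)\le\kappa F_j\ell_j(x)$ for $0\le r<N$.

*Proof.* We use induction on $t$. Consider an earlier step, in stage $i$. By (a), (G2) and $y\ge0$, a hinge containing $\ell_r$ has zero activity at that step if $r>i+R$. So the step moves $x$ within $\operatorname{span}\{d_r:r\le i+R\}$.

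With $\phi=(t-t_j)/\tau_j$, condition (G1) therefore gives, for both choices of $x$,
$$x=\sum_{i=-2R-1}^{j-1}d_i+\phi d_j+\sum_{i=0}^j\tilde d_i,\qquad\|\tilde d_i\|\le\delta\sigma_i,\quad\tilde d_i\in\operatorname{span}\{d_r:r\le i+R\}.$$
Since $\langle d_r,\tilde d_i\rangle=0$ for $i<r-2R$,
$$\big|\ell_r(x)+2\varepsilon-H_r(j,\phi)\big|\le\frac{C\delta}{\sigma_r}\sum_{i\ge r-2R}\sigma_i\le C\delta.$$
**Fix $\delta$** so that the right side is at most $\varepsilon$. Then
$$H_r(j,\phi)-3\varepsilon\le\ell_r(x)\le H_r(j,\phi)-\varepsilon.$$
Lemma 2 gives boundedness, (a) and (b). Property 3 of that lemma gives (c), because its spare $\varepsilon$ absorbs the factor $1+o(1)$ in (5).

Only $\mathrm{Cost}_q$ decreases $y_q$, and it does so by at most $\kappa\mu y_q\le y_q$. Only the types $\mathrm{Push}_r$ with $q-W\le r\le q+R$ increase $y_q$, each time by $O(1/m)$. Such an increase requires $F_qy_q\le Y_r<F_r\ell_r(x)\le CF_q$. Hence $0\le y_q\le C$. ∎

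We record two consequences, valid before time $S$.

First, in stage $j$ the hinge of $\mathrm{Push}_r$ is inactive for $r>j+R$, and the hinges of $\mathrm{Up}_{r,i}$ and $\mathrm{Down}_{r,i}$ are inactive for $r>j+2R+1$. The hinge of $\mathrm{Cost}_r$ is inactive for $r>j+R+W$, because then $y_r$ is still zero.

Second, brakes can only decrease $v$, so $v\le\kappa t$ at time $t$. The clock term thus always has activity $1$, and $u_{r,0}\le(t-t_r)/\tau_r\le C$. Together with (G2), this shows that every signal is at most $O(1)$, and that **no type of rank $r$ is alert at a time $t\le t_r$**.

Let $\eta_{t,q}$ be the step that $\mathrm{Cost}_q$ would receive at $w_t$. Call a step $t$ of stage $j$ *regular* if $t\ge t_j+(n+1)\alpha\tau_j$.

**Lemma 5 (Clock and amplifiers).** For sufficiently small $\alpha$, the following statements hold together with probability $1-o(1)$.

1. Before time $S$, only $O(mN)$ steps draw an alert type.
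2. Condition (G2) holds at every time $t\le\min\{S,T\}$.
3. At each regular step $t<S$ of stage $j$, we have $\eta_{t,j}=1+o(1)$ and $\eta_{t,q}=\kappa$ for all $q\ne j$.

*Proof.* **Counts.** The number of draws of rank $r$ from time $t_{r-2R-1}$ onwards is binomial with mean at most $Cm$. By Chebyshev's inequality, with probability $1-O(N/m)$ all these counts are at most $Cm$, for a larger $C$. We assume this event, which gives statement 1.

**The clock.** A step that draws a non-alert type adds exactly $\kappa$ to $v$. Any other step changes $v$ by $O(1)$, since a brake of rank $r$ contributes $O(\Gamma^2/\tau_r)$. As $mN=o(\tau_r)$, we obtain
$$u_{r,0}=\frac{t-t_r}{\tau_r}+o(1)\qquad\text{for }t\le\min\{S,T\}.\tag{7}$$

**Increments of an amplifier.** Fix $r$ and $i\ge1$. The hinges of $\mathrm{Up}_{r,i}$ and $\mathrm{Down}_{r,i}$ change $u_{r,i}$ by at most $\kappa\alpha/m$ per draw, and only from time $t_{r-2R-1}$ onwards.

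The brakes that involve $u_{r,i}$ have rank $r$ or $r-1$. Each alert draw of such a brake changes $u_{r,i}$ by $O(\Gamma^4/m^2)$, for a total of $O(\Gamma^4/m)=o(1)$. Therefore $|u_{r,i}|\le C\alpha+o(1)\le\varepsilon$ for small $\alpha$.

The conditional mean of the hinge contribution at step $t$ is
$$\Delta_t=\frac\alpha{\tau_r}\big(\kappa\theta_t^{\uparrow}-\eta_t^{\downarrow}\theta_t^{\downarrow}\big).$$
Here $\theta_t^\uparrow$ and $\theta_t^\downarrow$ are the activities of the two hinges, and $\eta_t^\downarrow$ is the step that $\mathrm{Down}_{r,i}$ would receive.

The centered contributions form a martingale. Stopped at $S$, it has variance $O(1/m)$. By Doob's maximal inequality, with probability $1-O(Nm^{-1/2})$ all these martingales stay within $m^{-1/4}$ of zero. We assume this event too. Then, on every time interval up to $\min\{S,T\}$,
$$\text{the change of }u_{r,i}\text{ equals }\sum_t\Delta_t+o(1).\tag{8}$$

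**Before time $t_r$.** Here $\eta_t^\downarrow=\kappa$. The two activities are values of one nondecreasing function, at $\ell_{r-R-1}-u_{r,i}$ and at $\ell_{r-R-1}+u_{r,i}$ respectively. Hence $u_{r,i}\Delta_t\le0$.

If $u_{r,i}$ is positive at some time up to $t_r$, apply (8) starting just after the last time at which it was nonpositive. Single increments are $o(1)$, so $u_{r,i}\le o(1)$. The negative case is symmetric. Thus $u_{r,i}=o(1)$ up to time $\min\{S,t_r\}$, which completes statement 2.

**From time $t_r$ onwards.** By Lemma 4(b), $\ell_{r-R-1}\pm u_{r,i}\ge2\varepsilon$. Both activities therefore equal $1$ for large $T$, and $\Delta_t=\alpha(\kappa-\eta_t^\downarrow)/\tau_r\ge0$. We claim that, for $0\le i\le n$,
$$u_{r,i}\ge\omega\qquad\text{whenever }\ t_r+(i+1)\alpha\tau_r\le t\le\min\{S,T\}.\tag{9}$$
For $i=0$ this follows from (7) and $\omega<\alpha/2$. Suppose it holds for $i-1$. From time $t_r+i\alpha\tau_r$ onwards, the signal of $\mathrm{Down}_{r,i}$ is then at least $\omega/2$, so $\eta_t^\downarrow=1+o(1)$ by Lemma 3. After a further $\alpha\tau_r$ steps, (8) gives $u_{r,i}\ge\alpha^2(\kappa-1)-o(1)\ge\omega$. This proves (9).

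**The cost signals.** Consider a regular step $t<S$ of stage $j$.

- For $q>j$, the type $\mathrm{Cost}_q$ is not alert, because $t\le t_q$.
- For $q=j$, (9) and (G2) show that its signal is at least $\omega-\omega/16-\omega/2\ge\omega/4$.
- For $q<j$, (9) gives $u_{q+1,n}\ge\omega$. Its signal is at most $\varepsilon-2-\omega/2$, so it is not alert.

Lemma 3 now gives statement 3. ∎

**Lemma 6 (Tracking).** The constants $W$ and $\alpha$ can be chosen so that $S=\infty$ with probability $1-o(1)$.

*Proof.* Fix a stage $j$ and a step $t<S$ in it. Write $\mathbb E_t$ for expectation given the past. Let $V_t=\|P_t-\bar P_t\|^2$, and let $D_t$ be the increment of $P_t-\bar P_t$. Then
$$V_{t+1}=V_t+2\langle P_t-\bar P_t,D_t\rangle+\|D_t\|^2.\tag{10}$$
At the start of the stage, only the gates with $q\ge j-W$ contribute to $V$. By Lemma 4,
$$V_{t_j}\le C\alpha^2\rho^{-aW}\sigma_j^2.\tag{11}$$
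For small $\alpha$, (11) and (G1) give $\|P_t-\bar P_t\|\le\sigma_j$.

**The mean increment.** Freeze the current step sizes and define the convex function
$$G_t(x,y)=\sum_q\eta_{t,q}\,p_q\operatorname{Hub}\Big(\tfrac{\sigma_q^2}my_q\Big)+\kappa\sum_rp_r\operatorname{Hub}\Big(\tfrac{\sigma_r^2}m\big(\ell_r(x)-Y_r/F_r\big)\Big).$$
The brakes and the clock do not involve $(x,y)$. Hence $\mathbb E_t[P_{t+1}-P_t]$ equals $-\nabla G_t(P_t)$ plus the contribution of the Up and Down hinges. That contribution has norm at most
$$C\alpha\sum_{r\le j+2R+1}\frac{\sigma_r}{\tau_r}\le C\alpha\frac{\sigma_j}{\tau_j}.$$
The increment of $\bar P_t$ is $d_j/\tau_j$ in the position and has norm at most $C\alpha\sigma_j/\tau_j$ in the gates. Also,
$$-\langle x_t-\bar x_t,d_j\rangle/\tau_j=F_j\big(\ell_j(x_t)-\ell_j(\bar x_t)\big).$$
Convexity of $G_t$ now gives
$$\mathbb E_t\langle P_t-\bar P_t,D_t\rangle\le\big[G_t(\bar P_t)-F_j\ell_j(\bar x_t)\big]-\big[G_t(P_t)-F_j\ell_j(x_t)\big]+C\alpha F_j.\tag{12}$$

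**The value at the comparison point.** Note that $p_r\sigma_r^2/m=F_r$. At $\bar P_t$, the hinge of $\mathrm{Push}_r$ vanishes in three cases.

- For $r=j$, it vanishes by the definition of $\bar y_t$.
- For $r>j+R$, it vanishes by Lemma 4(a).
- For the other $r\ge j-W$, we have $Y_r\ge\kappa F_j\ell_j(\bar x_t)\ge F_r\ell_r(\bar x_t)$ by Lemma 4(c).

The Push and Cost terms of rank below $j-W$ contribute at most $C\sum_{r<j-W}F_r$. So (5) and (6) give
$$G_t(\bar P_t)\le F_j\big(\eta_{t,j}\,\ell_j(\bar x_t)+C\rho^{(1-a)W}\big).\tag{13}$$

**The value at the iterate.** Assume the event of Lemma 5, and let $t$ be regular. In $G_t$, keep only the Cost terms whose gates occur in $Y_j$, and keep $\mathrm{Push}_j$ with coefficient $1$ instead of $\kappa$. We have $\eta_{t,j}\ge1$, $\eta_{t,q}=\kappa$ for $q\ne j$, and $y\ge0$. So (6) gives
$$G_t(P_t)\ge Y_j+\big(F_j\ell_j(x_t)-Y_j\big)-O(F_j/m)=F_j\big(\ell_j(x_t)-o(1)\big).\tag{14}$$

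At a regular step $\eta_{t,j}=1+o(1)$. By (13) and (14), the right side of (12) is then at most
$$F_j\big(C\rho^{(1-a)W}+C\alpha+o(1)\big).$$
At any other step it is at most $CF_j$, by (13) and $G_t\ge0$. There are at most $(n+1)\alpha\tau_j+1$ such steps in the stage.

**Fluctuations.** Only ranks $r\le j+2R+1+W$ can move $P_t$. Since the levels $F_r$ increase geometrically,
$$\mathbb E_t\|D_t\|^2=O\Big(\sum_{r\le j+2R+1+W}p_r\frac{\sigma_r^2}{m^2}+\frac{\sigma_j^2}{\tau_j^2}\Big)=O(F_j/m).$$
Stop all sums at $S$. Over stage $j$, the sum of the $\|D_t\|^2$ has mean $O(\sigma_j^2/m)$. The martingale part of $\sum_t\langle P_t-\bar P_t,D_t\rangle$ has variance $O(\sigma_j^4/m)$. By the inequalities of Markov and Doob, with probability $1-O(Nm^{-1/2})$ both stay below $m^{-1/4}\sigma_j^2$ throughout every stage.

**Closing the argument.** On these events, sum (10) and use (11) and $\tau_jF_j=\sigma_j^2$. For $t_j<t\le\min\{S,t_{j+1}\}$ this gives
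$$V_t\le\sigma_j^2\Big(C\rho^{(1-a)W}+C\alpha+C\alpha^2\rho^{-aW}+o(1)\Big).$$
**Fix $W$ large and then $\alpha$ small**, so that the bracket is below $\delta^2$ for large $T$. If $S$ were finite, (G1) would hold at time $S$. So would (G2), by Lemma 5. This contradicts the definition of $S$. ∎

### B.5 Proof of Theorem 2

**Returning to Algorithm 1.** Run Algorithm 1 and the ideal process on the same samples. By Lemmas 5 and 6, with probability $1-o(1)$ the ideal process has $S=\infty$ and only $O(mN)$ alert draws. The indices $k$ are independent of the types. So the indices at these alert draws are all distinct, except with probability $O(m^2N^2/T)=o(1)$.

In Algorithm 1, the coordinates $z_k$ never increase. By Lemma 3, a non-alert draw leaves $z_k$ unchanged and acts exactly as in the ideal process. If the indices of the alert draws are distinct, every alert draw finds $z_k=0$. By induction on $t$, the two processes then agree in all variables other than $z$.

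**The final loss.** Let $j=N-1$. All terms of all losses are nonnegative, so $\kappa f(w_T)$ dominates the terms kept in (14), evaluated at $P_T$. With Lemma 4(b), this gives
$$\kappa f(w_T)\ge F_j\big(\ell_j(x_T)-o(1)\big)\ge2\varepsilon F_{N-1}.$$
Since $\rho^{N-1}\ge1/T$ and $\tau_{N-1}=O(m^2)$,
$$F_{N-1}=\Omega(T^{-a}m^{-2})=\Omega\big(T^{-(a+a_0)/2}\big).$$
Finally, $\|w_0-w^*\|=O(1)$ and $(a+a_0)/2<a_0$. For all large $T$, we conclude that
$$f(w_T)\ge T^{-a_0}\|w_0-w^*\|^2$$
with probability $1-o(1)$. Undoing the two rescalings proves the theorem. ∎
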